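# On the Unavoidable Effects of Modeling Errors on Distributed Filtering of Unstable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what constant modeling errors must cost in the distributed continuous-time filtering of a linear Gaussian system that may be unstable. The errors in the state and measurement matrices are arbitrary within known channels. The nominal model is observable and controllable with simple unstable eigenvalues, and the network is undirected and connected. First, for almost every actual model, no causal filter, even a centralized nonlinear one, does asymptotically better than an explicit matrix $P+\Pi$. Here $P$ is the Kalman–Bucy covariance, and $\Pi$ does not in general vanish as the errors shrink. Second, every filter diverges at almost every model in which an unstable eigenvalue is an invariant zero of the channels. Conversely, on any compact set of models with no such eigenvalue in the closed right half-plane, an adaptive distributed filter with a finite consensus gain keeps all error moments bounded. Third, under the latter condition, this filter comes arbitrarily close to $P+\Pi$ at every node when the errors are small. For larger, identifiable errors and known noise covariances, a finite bank of such filters does so on average under a prior.

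---

In distributed state estimation, each node of a sensor network reconstructs the state of a process from its own measurements and from its neighbors' messages. In continuous time, Olfati-Saber [15] coupled local Kalman–Bucy filters through a consensus term. Ren and Al-Saggaf [18] fed local filters with dynamically averaged measurements. Battilotti et al. [2] proved that a consensus filter recovers the centralized error covariance as its gain grows. All these designs use the exact model.

Fitzgerald [3] and Toda and Patel [19] studied the effects of an inexact model on a single filter. Lyu, Li, Shi and Shi [14] carried this study over to the filter of [2]. When errors in the state or measurement matrices drive the estimation error, they assume a Hurwitz state matrix. They set the unstable case aside because their filter then diverges: a fixed error multiplies an exponentially growing state. This leaves open whether the divergence belongs to the filter or to the problem. Robust designs do not settle the question, since they optimize over linear filters [6] or limit the relative entropy of the error per time step [23].

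Adaptation is the natural remedy. Adaptive observers are classical [10, 22], and distributed adaptive estimators are studied in [20]. Online predictors approach the Kalman predictor for non-explosive systems [7, 16], and [17] treats output prediction with unstable modes. There are also known obstacles. The state of a completely unknown system cannot be learned from its outputs [21]. In explosive autoregressions, parameter estimation makes a non-vanishing contribution to the error of plug-in predictors [1, 5]. A network adds a further obstacle, because linear consensus with a finite gain leaves a relative error, and hence an unbounded one. We are not aware of earlier work that gives the optimal state estimation error in this setting, or a distributed filter that attains it.

The contributions, all under the model of Section 1 and Assumptions 1–3 of Section 3, are as follows.

1. We define an index $P+\Pi$ through a Riccati, a Sylvester and a Lyapunov equation. It is an asymptotic lower bound for every causal filter at almost every model (**Theorem 1**).
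2. We show that divergence is decided by a rank condition at the eigenvalues of the actual state matrix. If it fails at an unstable eigenvalue, every filter diverges, apart from a null set of models. If it holds at all eigenvalues in the closed right half-plane, a distributed filter has bounded error, uniformly on compact sets of models (**Theorem 2**).
3. Under that rank condition, the distributed filter attains the index to any accuracy when the errors are small. This gives the limit of the minimax error as the uncertainty shrinks, and shows that decentralization costs nothing in that limit. An averaged version holds for larger, identifiable errors (**Theorem 3**).

Section 1 states the problem, and Section 2 introduces the index and the filter. Section 3 contains the analysis, Section 4 gives closed-form examples, and Section 5 concludes.

*Notations.* The symbol $|\cdot|$ is the Euclidean or Frobenius norm, $\mathrm{col}$ stacks blocks, $1_N$ is the all-ones vector, and $S^\dagger=(S^TS)^{-1}S^T$. An eigenvalue is *unstable* if its real part is positive. The operator $\mathcal T$ is the filter $1/(s+1)$ with zero initial state. The graph has Laplacian $\mathcal L$ and neighbor sets $\mathcal N_i$. "Almost every" refers to Lebesgue measure.

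## 1 Problem Statement

A process in $\mathbb R^n$ is observed by $N$ sensors:
$$dx=Ax\,dt+d\omega,\qquad dy_i=C_ix\,dt+d\nu_i,\quad i=1,\dots,N. \tag{1}$$
Here $\omega$ and the $\nu_i$ are independent Brownian motions with covariances $Q\ge0$ and $R_i>0$. The initial state is independent of them and has a fixed nondegenerate Gaussian law. Stacking the sensors gives $y\in\mathbb R^m$, $C$, $\nu$ and $R=\mathrm{diag}(R_i)$.

The designer knows nominal parameters $A_u,C_u,Q_u,R_u$, and knows that
$$A=A_u+E\Delta,\qquad C=C_u+H\Delta. \tag{2}$$
The constant matrix $\Delta\in\mathbb R^{r\times n}$ is unknown. The channel matrix $\mathrm{col}(E,H)$ is known and has rank $r$. The choice $\mathrm{col}(E,H)=I$ gives the unstructured deviations of [14]. Other choices express that some sensors, or some state equations, are exact.

A *model* is a triple $(\Delta,Q,R)$, and its *deviation* is $|\Delta|+|Q-Q_u|+|R-R_u|$. A *filter* is any estimate $\tilde x(t)$ that is a measurable function of $\{y(s):s\le t\}$ and does not otherwise depend on the model. Its error covariance is $\Sigma(t)=\mathbb E\{(x-\tilde x)(x-\tilde x)^T\}$.

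We call $\lambda\in\mathbb C$ a *zero* if
$$\operatorname{rank}\begin{bmatrix}\lambda I-A_u&-E\\ C_u&H\end{bmatrix}<n+r. \tag{3}$$
By a column operation, this rank is unchanged when $(A_u,C_u)$ is replaced by any pair $(A,C)$ in (2). Either there are finitely many zeros or every $\lambda$ is a zero.

The questions are:

1. What is the smallest asymptotic error covariance that any filter can achieve, and when is it finite?
2. Can a network achieve it with a finite consensus gain?

## 2 Performance Indices

### 2.1 The Index $P+\Pi$

Let $\chi$ be a real monic polynomial of degree $k$. Choose $(L,\Omega)$ so that $a\mapsto Le^{\Omega\sigma}a$ is a bijection from $\mathbb R^{kr}$ onto the $\mathbb R^r$-valued solutions $f$ of $\chi(d/d\sigma)f=0$. The block companion form is one choice. If $\chi$ has two coprime factors, the direct sum of their companion forms is another.

For a gain $K$ such that no eigenvalue of $F=A-KC$ is a root of $\chi$, define $X$ and $Y$ by
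$$X\Omega-FX=(E-KH)L,\qquad Y=CX+HL. \tag{4}$$
Then $Xe^{\Omega\sigma}a$ is the only solution of $\dot p=Fp+(E-KH)Le^{\Omega\sigma}a$ that is annihilated by $\chi(d/d\sigma)$.

Now let $(A,C)$ be observable and $(A,Q^{1/2})$ controllable. Let $P$ be the stabilizing solution of
$$AP+PA^T+Q-PC^TR^{-1}CP=0,$$
and take $K=PC^TR^{-1}$. Let the roots of $\chi$ be the unstable eigenvalues of $A$, and let $h$ be their sum. Define
$$G=\int_{-\infty}^0(Ye^{\Omega\sigma})^TR^{-1}Ye^{\Omega\sigma}d\sigma,\qquad q^T\Pi q=\sup_a\,\{2q^TXa-a^TGa\}. \tag{5}$$
The form $q^T\Pi q$ takes values in $[0,\infty]$ and does not depend on the choice of $(L,\Omega)$. Its trace is its sum over the coordinate vectors. If $A$ has no unstable eigenvalue, then $\Pi=0$.

**Proposition 1.**

1. In (4), the pair $(\Omega,Y)$ is observable if and only if no root of $\chi$ is a zero.
2. If some unstable eigenvalue of $A$ is a zero, then $\operatorname{Tr}\Pi=\infty$. Otherwise
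$$\Pi=XG^{-1}X^T,\qquad \operatorname{Tr}(R^{-1}YG^{-1}Y^T)=2rh. \tag{6}$$

*Proof.* Item 1: For a root $\lambda$, the map $a\mapsto d=La$ is a bijection from the $\lambda$-eigenspace of $\Omega$ onto $\mathbb C^r$. On this eigenspace, $Xa=(\lambda I-F)^{-1}(E-KH)d$. Write (3) with $(A,C)$, and add $K$ times the second block row to the first. The kernel then consists of the pairs $(Xa,d)$ with $Ya=0$. The Hautus test gives the claim.

Item 2: An eigenvector with $Ya=0$ has $Xa\ne0$, since otherwise $Hd=0$ and $Ed=0$. Its real or imaginary part lies in $\ker G$ but not in $\ker X$, so $\operatorname{Tr}\Pi=\infty$. If there is no such eigenvector, then $G>0$ and (5) gives the first formula. The second follows from $\Omega^TG+G\Omega=Y^TR^{-1}Y$ and $\operatorname{Tr}\Omega=rh$. $\square$

### 2.2 Adaptive Distributed Filter

The filter has two layers, as in [18], but both are adaptive. Its parameters are a consensus gain $\gamma$, a constant $\kappa\ge N^2$, and constants $\beta,\rho>0$. All states start at zero, except $\Gamma_i(0)=I$ and $V_i(0)=\rho I$.

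*Consensus layer.* Define $\psi$ by $d\psi=-\psi\,dt+dy$. Let $D_i$ be the diagonal projector of $\mathbb R^m$ onto the coordinates of sensor $i$, so that node $i$ knows $D_i\psi$. Node $i$ runs
$$
\begin{aligned}
\dot\zeta_i&=\gamma\Big[D_i(\psi-\zeta_i)+\sum_{j\in\mathcal N_i}(\zeta_j-\zeta_i)\Big],& g_i&=\mathrm{col}(\zeta_i,\mathcal T\zeta_i,\dots,\mathcal T^{n-1}\zeta_i),\\
d_i&=D_i(\psi-\hat\psi_i)+\sum_{j\in\mathcal N_i}(\hat\psi_j-\hat\psi_i),& \hat\psi_i&=\zeta_i+\Theta_ig_i,\\
\dot\Theta_i&=(\kappa d_ig_i^T-\Theta_i)\Gamma_i^{-1},& \dot\Gamma_i&=I-\Gamma_i+g_ig_i^T .
\end{aligned}\tag{7}
$$
It transmits $\zeta_i$ and $\hat\psi_i$. Both are functions of its own state, so no signal is relayed instantaneously. This layer uses neither the nominal matrices nor the global topology.

*Local layer.* Let $K_u$ be the nominal Kalman gain, $F_u=A_u-K_uC_u$, and $B_u=E-K_uH$. From (7), node $i$ computes
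$$\hat y_i=\dot{\hat\psi}_i+\hat\psi_i,\qquad \varphi_i=\mathrm{col}(\mathcal T\hat\psi_i,\dots,\mathcal T^n\hat\psi_i),\qquad \Phi_i=\varphi_i^T\otimes I_r.$$
It then runs
$$
\begin{aligned}
\dot x_i^0&=F_ux_i^0+K_u\hat y_i,\qquad \dot\Psi_i=F_u\Psi_i+B_u\Phi_i,\qquad \Upsilon_i=C_u\Psi_i+H\Phi_i,\\
\dot V_i&=-\beta(V_i-\rho I)+\Upsilon_i^TR_u^{-1}\Upsilon_i,\qquad \dot b_i=-\beta b_i+\Upsilon_i^TR_u^{-1}(\hat y_i-C_ux_i^0),\\
\hat x_i&=x_i^0+\Psi_iV_i^{-1}b_i .
\end{aligned}\tag{8}
$$
Thus $\hat x_i$ is the nominal estimate plus a least-squares correction of the type used in [10, 22]. Its error covariance is denoted by $\Sigma_i(t)$. Solutions exist for all time, because the equations form a cascade of linear ones, with $\Gamma_i\ge I$ and $V_i\ge\rho I$.

## 3 Performance Analysis

The following assumptions hold throughout. The first two are those of [14].

**Assumption 1.** The network is a connected undirected graph.

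**Assumption 2.** The pair $(A_u,C_u)$ is observable, and the pair $(A_u,Q_u^{1/2})$ is controllable.

**Assumption 3.** The unstable eigenvalues of $A_u$ are simple.

Let $\mathcal G$ be the set of $\Delta$ for which $(A,C,Q_u)$ also satisfies Assumptions 2 and 3. Its complement is a null set. Indeed, observability and controllability fail only on a proper algebraic set. The eigenvalues that are uncontrollable from $E$ do not move. By pole placement, outside another proper algebraic set, the remaining eigenvalues are simple, differ from the fixed ones, and lie off the imaginary axis.

### 3.1 Lower Bound on the Estimation Error Covariance

The lower bound holds even if the filter sees all sensors and knows the noise covariances.

**Theorem 1.** Let $Q=Q_u$ and $R=R_u$. For every filter and every $q\in\mathbb R^n$:

1. For every probability density $\pi$ on $\mathbb R^{r\times n}$,
$$\liminf_{t\to\infty}\int q^T\Sigma(t)q\,\pi(\Delta)\,d\Delta\ \ge\ \int q^T(P+\Pi)q\,\pi(\Delta)\,d\Delta .$$
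2. For almost every $\Delta$, $\ \limsup_{t\to\infty}q^T\Sigma(t)q\ge q^T(P+\Pi)q$.

Both statements also hold for the trace.

*Proof.* Item 1: Let $\hat x_\Delta$ be the Kalman–Bucy estimate for the model $\Delta$, with covariance $P_\Delta(t)$. Put
$$\ell(s)=\min\{s^2,M\},\qquad \varrho_t(\Delta)=\mathbb E_\Delta\,\ell\big(q^T(\tilde x(t)-\hat x_\Delta(t))\big).$$
Since $\hat x_\Delta$ is the conditional mean, $q^T\Sigma(t)q\ge q^TP_\Delta(t)q+\varrho_t(\Delta)$. On $\mathcal G$ we have $P_\Delta(t)\to P$, so it suffices to prove
$$\sup_M\ \liminf_{t\to\infty}\int\varrho_t\,\pi\,d\Delta\ \ge\ \int q^T\Pi q\,\pi\,d\Delta. \tag{9}$$

By Fatou's lemma we may split $\pi$ into countably many pieces. Assume therefore that $\pi$ is carried by points of $\mathcal G$ with exactly $k\ge1$ unstable eigenvalues, inside a closed ball on which these eigenvalues remain simple and unstable. On this ball, choose smooth real matrices $\Lambda$ and $Z$ with $ZA=\Lambda Z$, where $Z$ has rank $k$ and $\Lambda$ carries these eigenvalues. For $\vartheta\in\mathbb R^{r\times k}$, define the perturbed model
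$$\Delta'=\Delta+J,\qquad J=\vartheta e^{-\Lambda t}Z .$$

*First, we compare the two Kalman–Bucy filters.* Fix $\Delta$ and $\vartheta$, and work under the model $\Delta$. Primes refer to $\Delta'$. Write $\doteq$ for equality up to a term whose $L^2$ norm is exponentially small in $t$, uniformly in $0\le s\le t$.

The innovation $d\iota=dy-C\hat x\,ds$ is a Brownian motion with covariance $R$. The process $\xi_s=e^{-\Lambda s}Z\hat x(s)$ satisfies $d\xi_s=e^{-\Lambda s}ZK(s)\,d\iota$, so it converges exponentially fast in $L^2$. Since $x-\hat x$ is bounded in $L^2$, its limit is
$$\xi=Zx(0)+\int_0^\infty e^{-\Lambda s}Z\,d\omega.$$
This Gaussian vector is nondegenerate, and hence almost surely cyclic for $\Lambda$.

Define $a(\vartheta,\xi)$ by $Le^{\Omega\sigma}a(\vartheta,\xi)=\vartheta e^{\Lambda\sigma}\xi$. For cyclic $\xi$, the linear map $\vartheta\mapsto a(\vartheta,\xi)$ is injective, and hence bijective. With $a_t=a(\vartheta,\xi_{t/2})$,
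$$J\hat x(s)=\vartheta e^{\Lambda(s-t)}\xi_s\doteq Le^{\Omega(s-t)}a_t .$$
The difference $\delta=\hat x'-\hat x$ starts at zero and satisfies
$$d\delta=(A'-K'(s)C')\delta\,ds+(E-K'(s)H)J\hat x\,ds+(K'(s)-K(s))\,d\iota .$$

By Lemma 1, this equation is uniformly exponentially stable for large $t$. The same lemma shows that $K'(s)-K(s)$ is exponentially small in $t$, and that $K(s)-K$ is exponentially small in $s$. In the equation for $\delta-Xe^{\Omega(s-t)}a_t$, the latter difference multiplies terms that are exponentially small in $t-s$. By (4), all the other forcing terms and the initial value are exponentially small in $t$. Hence
$$\delta(s)\doteq Xe^{\Omega(s-t)}a_t,\qquad C'\hat x'-C\hat x=C'\delta+HJ\hat x\doteq Ye^{\Omega(s-t)}a_t\,\mathbf 1_{\{s\ge t/2\}}. \tag{10}$$

*Second, we reduce to a Gaussian problem.* The vector
$$z_t=\int_{t/2}^t(Ye^{\Omega(s-t)})^TR^{-1}d\iota$$
is independent of $\xi_{t/2}$. It is centered Gaussian with covariance $G_t\to G$. Let $\mathsf L_t$ be the likelihood ratio of $\Delta'$ to $\Delta$ on $[0,t]$, and put
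$$\mathsf L_t^0=\exp\big(a_t^Tz_t-\tfrac12a_t^TG_ta_t\big).$$
Both sides of the second relation in (10) are adapted. Lemma 2 and the Itô isometry therefore give $\mathsf L_t/\mathsf L_t^0\to1$ in probability.

The variables $\mathsf L_t^0$ have mean one and converge in law to a variable of mean one, so they are uniformly integrable. Thus $\mathbb E(\mathsf L_t^0-\mathsf L_t)^+\to0$. Since $\ell$ is bounded and Lipschitz, (10) yields
$$\varrho_t(\Delta')\ge\mathbb E_\Delta\Big\{\mathsf L_t^0\,\ell\big(q^T(\tilde x(t)-\hat x(t))-q^TXa_t\big)\Big\}-o(1). \tag{11}$$

Now let $\vartheta$ have independent $N(0,\tau^2)$ entries, and weight the product law of $\vartheta$ and the data by $\mathsf L_t^0$. Under the weighted law, $\xi_{t/2}$ keeps its distribution. Given the data, $q^TXa_t$ is Gaussian with variance
$$\sigma_t^2=\sup_\vartheta\{2q^TXa_t-a_t^TG_ta_t-|\vartheta|^2/\tau^2\}.$$
This is a continuous function of $(\xi_{t/2},G_t)$. Let $\sigma_\infty^2$ be its value at $(\xi,G)$. The expected loss $\ell$ of a Gaussian variable is smallest when that variable is centered. Averaging (11) by dominated convergence therefore gives
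$$\liminf_{t\to\infty}\mathbb E_\vartheta\,\varrho_t(\Delta')\ge\mathbb E\,\ell(\sigma_\infty\mathsf g), \tag{12}$$
where $\mathsf g$ is an independent standard normal variable. Because $\vartheta\mapsto a(\vartheta,\xi)$ is onto, the right side increases to $q^T\Pi q$ as $\tau,M\to\infty$.

*Finally, we average over $\Delta$.* For fixed $\vartheta$, the map $\Delta\mapsto\Delta'$ tends to the identity in $C^1$ on the ball. The image of $\pi$ therefore tends to $\pi$ in total variation. This follows by a change of variables for continuous densities, and by $L^1$ approximation in general. Since $0\le\varrho_t\le M$,
$$\int\varrho_t(\Delta)\,\pi\,d\Delta=\int\mathbb E_\vartheta\,\varrho_t(\Delta')\,\pi\,d\Delta+o(1).$$
Fatou's lemma, (12) and monotone convergence give (9). Summing over coordinate vectors gives the statement for the trace.

Item 2: If the claim fails, there are numbers $c_1<c_2$, a time $t_0$ and a bounded set of positive measure on which
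$$q^T\Sigma(t)q\le c_1<c_2\le q^T(P+\Pi)q\qquad\text{for all }t\ge t_0.$$
The uniform density on this set contradicts Item 1. The trace is treated in the same way. $\square$

**Remark 1.** The last two steps follow the Hájek–Le Cam method [11]. The perturbation $J$ is exponentially small, so it eventually fits inside any uncertainty ball, yet its effect on the estimate stays of order one. This is why $\Pi$ does not involve the radius of the ball. The expression $XG^{-1}X^T$ has the form of Friedland's correction for an unknown bias [4].

### 3.2 Divergence Analysis

Fix a model in which $(A,C)$ is detectable. On a small compact neighborhood of it, write
$$x=Ux_++x_-,\qquad x_+=Zx,\qquad AU=U\Lambda,\quad ZA=\Lambda Z,\quad ZU=I.$$
From now on, $\Lambda$ carries the eigenvalues that continue those of the fixed model in the *closed* right half-plane, and $\chi$ is its characteristic polynomial. The matrices $U,Z,\Lambda$ are continuous in the model. We shrink the neighborhood so that:

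- the other eigenvalues of $A$ have negative real parts;
- $(\Lambda,CU)$ is observable;
- the eigenvalues of $\Lambda$ have real parts above $-\beta/8$, and differ from $-1$ and from the eigenvalues of $F_u$.

The symbol $O(\epsilon)$ denotes a random quantity whose $L^p$ norm is at most $c_p\epsilon$ for every finite $p$. The constants may depend on $\beta$ and $\kappa$. They do not depend on time, on the model in the neighborhood, on $\rho$, or on large $\gamma$. Thus $x_-=O(1)$. Solving the equation for $x_+$ backward gives
$$x_+(s)=e^{\Lambda(s-t)}x_+(t)+O(e^{\beta(t-s)/8}),\qquad 0\le s\le t. \tag{13}$$

The next result shows that the consensus layer leaves an additive error only, however fast the measurements grow.

**Proposition 2.** On any compact set of models with $(A,C)$ detectable, and for all sufficiently large $\gamma$, the errors $\eta_i=\hat\psi_i-\psi$ are $O(\gamma^{-1/2})$.

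*Proof.* By compactness it suffices to work in one neighborhood as above. Put $\mathcal H=\mathcal L\otimes I_m+\mathrm{diag}(D_i)$. For $v\in\mathbb R^N$, the Cauchy–Schwarz inequality along a path from $j$ to $i$ gives $v_i^2\le N(v^T\mathcal Lv+v_j^2)$. Each output coordinate belongs to some node $j$, so $\mathcal H\ge N^{-2}I$ and $\kappa\mathcal H\ge I$.

*First, we find a constant correction that would work.* By Lemma 3, $\psi=T_0x_++O(1)$ with $T_0=CU(I+\Lambda)^{-1}$. Hence $d\psi=(T_0\Lambda x_++O(1))dt+d\nu$. For large $\gamma$, the equation
$$T\Lambda+\gamma\mathcal HT=-1_N\otimes T_0\Lambda$$
has a unique solution $T=\mathrm{col}(T_1,\dots,T_N)=O(1/\gamma)$. The process $e=\mathrm{col}(\zeta_i)-1_N\otimes\psi-Tx_+$ starts at $O(1/\gamma)$ and satisfies
$$de=-\gamma\mathcal He\,dt+O(1)\,dt-1_N\otimes d\nu-TZ\,d\omega .$$
Therefore
$$\zeta_i=\psi+T_ix_++O(\gamma^{-1/2}). \tag{14}$$

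Lemma 3 now gives $g_i=S_ix_++O(1)$, where
$$S_i=\mathrm{col}\big((T_0+T_i)(I+\Lambda)^{-j}\big)_{j=0}^{n-1}.$$
As $\gamma\to\infty$, this matrix tends to one of full column rank, by observability and the Cayley–Hamilton theorem. So $\Theta_i^*=-T_iS_i^\dagger$ is $O(1/\gamma)$, and
$$f_i:=\zeta_i+\Theta_i^*g_i-\psi=O(\gamma^{-1/2}).$$

*Second, we bound the weighted parameter error.* Put $\tilde\Theta_i=\Theta_i-\Theta_i^*$, $\tilde e_i=\tilde\Theta_ig_i$, and $\mathcal V=\sum_i\operatorname{Tr}(\tilde\Theta_i\Gamma_i\tilde\Theta_i^T)$. In stacked form, $\eta=\tilde e+f$ and $d=-\mathcal H\eta$. By (7),
$$
\begin{aligned}
\dot{\mathcal V}&=-\mathcal V+\sum_i\big(|\Theta_i^*|^2-|\Theta_i|^2\big)+|\tilde e|^2-2\kappa\,\tilde e^T\mathcal H(\tilde e+f)\\
&\le-\mathcal V+\sum_i|\Theta_i^*|^2+\kappa f^T\mathcal Hf .
\end{aligned}
$$
The inequality uses $-2\tilde e^T\mathcal Hf\le\tilde e^T\mathcal H\tilde e+f^T\mathcal Hf$ and $\kappa\mathcal H\ge I$. Since $\mathcal V(0)=\sum_i|\Theta_i^*|^2$, we obtain $\mathcal V=O(1/\gamma)$.

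*Finally, we pass to the error itself.* We have $|\tilde e_i|^2\le\mathcal V\,g_i^T\Gamma_i^{-1}g_i$, so it remains to show that the last factor is $O(1)$. For $t\le1$ it is at most $|g_i|^2=O(1)$.

Let $t\ge1$. By (13), $g_i(s)=S_ie^{\Lambda(s-t)}x_+(t)+O(1)$ on $[t-1,t]$. Every scalar solution of $\chi(d/d\sigma)p=0$ obeys $p(0)^2\le c\int_{-1}^0p^2$, with $c$ uniform on the neighborhood. Applying this to $p(\sigma)=v^TS_ie^{\Lambda\sigma}x_+(t)$ gives
$$|v^Tg_i(t)|^2\le 4c\int_{t-1}^t|v^Tg_i(s)|^2ds+|v|^2O(1),$$
where the $O(1)$ term does not depend on $v$. Since $\Gamma_i(t)=I+\int_0^te^{-(t-s)}g_ig_i^Tds$, the right side is at most $(v^T\Gamma_iv)\,O(1)$. Maximizing over $v$ completes the proof. $\square$

**Remark 2.** The term $T_ix_+$ in (14) is the unbounded error left by linear consensus. The adaptive term removes it. The identity for $\dot{\mathcal V}$ is a network form of the passivity property of least squares [13]. It does not require the nodes to have a common regressor.

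**Theorem 2.**

1. Let $Q=Q_u$ and $R=R_u$. Every filter has $\limsup_{t\to\infty}\operatorname{Tr}\Sigma(t)=\infty$ at almost every $\Delta$ for which some unstable eigenvalue of $A$ is a zero.
2. Let $\mathcal M$ be a compact set of models in which no eigenvalue of $A$ in the closed right half-plane is a zero. For any $\beta,\rho>0$ there is $\gamma_0$ such that the filter (7)–(8) satisfies
$$\sup_{\gamma\ge\gamma_0}\ \sup_{\mathcal M}\ \sup_{t\ge0}\ \mathbb E|x(t)-\hat x_i(t)|^p<\infty\qquad\text{for all }i\text{ and all }p\ge1.$$

*Proof.* Item 1: Combine Theorem 1 with Proposition 1.

Item 2: The hypothesis implies detectability. We work in one neighborhood as above, small enough that no root of $\chi$ is a zero, and drop the node index. Let $X,Y$ solve (4) with $(A_u,C_u,K_u)$ and the present $\chi$. By Proposition 1, $(\Omega,Y)$ is observable.

*First, we write the error equations.* By Proposition 2 and Lemma 3,
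$$\varphi=T_\varphi x_++O(1),\qquad \dot\varphi=T_\varphi\Lambda x_++O(1),$$
where $T_\varphi=\mathrm{col}\big(T_0(I+\Lambda)^{-j}\big)_{j=1}^n$ has full column rank. Note that $\Phi\,\mathrm{vec}W=W\varphi$. Put $\theta^*=\mathrm{vec}(\Delta UT_\varphi^\dagger)$ and $f=\Delta x-\Phi\theta^*$. Both are $O(|\Delta|)$.

Define $\varepsilon=x-x^0-\Psi\theta^*$ and $d\iota=(\hat y-C_ux^0-\Upsilon\theta^*)dt$. Since $\hat y\,dt=dy+d\eta+\eta\,dt$,
$$
\begin{aligned}
d\varepsilon&=(F_u\varepsilon+B_uf)dt+d\omega-K_u(d\nu+d\eta+\eta\,dt),\\
d\iota&=(C_u\varepsilon+Hf)dt+d\nu+d\eta+\eta\,dt .
\end{aligned}\tag{15}
$$
Integrating the $d\eta$ term by parts shows that $\varepsilon=O(1)$. Hence $\iota(t)-\iota(s)=O(1+t-s)$. For $\tilde\theta=V^{-1}b-\theta^*$, (8) gives
$$x-\hat x=\varepsilon-\Psi\tilde\theta,\qquad V\tilde\theta=\int_0^te^{-\beta(t-s)}\Upsilon^TR_u^{-1}d\iota-\rho\theta^*. \tag{16}$$

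*Second, we isolate the growing part of the regressors.* For $\theta=\mathrm{vec}W$, define the random matrix $M_t$ by
$$Le^{\Omega\sigma}M_t\theta=WT_\varphi e^{\Lambda\sigma}x_+(t)\qquad\text{for all }\sigma. \tag{17}$$
By Lemma 3, $\Psi\theta=T_\theta x_++O(|\theta|)$, where $T_\theta\Lambda-F_uT_\theta=B_uWT_\varphi$. Consequently $\dot\Psi\theta=T_\theta\Lambda x_++O(|\theta|)$. The uniqueness noted after (4) gives $T_\theta e^{\Lambda\sigma}x_+(t)=Xe^{\Omega\sigma}M_t\theta$. Applying these relations and (13) to each basis vector $\theta$, we get
$$\Psi(t)=XM_t+O(1),\qquad \Upsilon(s)=Ye^{\Omega(s-t)}M_t+N_t(s), \tag{18}$$
where $N_t(s)$ and $\partial_sN_t(s)$ are $O(e^{\beta(t-s)/8})$.

Introduce the inner product $\langle f_1,f_2\rangle_t=\int_0^te^{-\beta(t-s)}f_1^TR_u^{-1}f_2\,ds$. Let $G_t$ be the Gram matrix of the columns of $Ye^{\Omega(s-t)}$ in this product. Let $n_t^2$ be the sum of the squared norms of the columns of $N_t$. Set
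$$z=\int_0^te^{-\beta(t-s)}(Ye^{\Omega(s-t)})^TR_u^{-1}d\iota,\qquad z'=\int_0^te^{-\beta(t-s)}N_t(s)^TR_u^{-1}d\iota .$$
These are pathwise integrals, since $\iota$ is continuously differentiable. Integration by parts against $\iota(s)-\iota(t)$ shows that $z$ and $z'$ are $O(1)$. Also $n_t=O(1)$. By observability, $G_t\ge G_1>0$ for $t\ge1$.

*Finally, we bound the correction.* Let $t\ge1$, $a=M_t\tilde\theta$, $\mathcal E=(\tilde\theta^TV\tilde\theta)^{1/2}$ and $|z|_*=(z^TG_t^{-1}z)^{1/2}$. Since $\mathcal E^2=\rho|\tilde\theta|^2+\langle\Upsilon\tilde\theta,\Upsilon\tilde\theta\rangle_t$, (18) gives
$$|\tilde\theta|\le\mathcal E/\sqrt\rho,\qquad (a^TG_ta)^{1/2}\le(1+n_t/\sqrt\rho)\,\mathcal E. \tag{19}$$
By (16) and (18),
$$V\tilde\theta=M_t^Tz+z'-\rho\theta^*. \tag{20}$$
Multiplying by $\tilde\theta^T$ and using (19), we obtain
$$\mathcal E\le(1+n_t/\sqrt\rho)\,|z|_*+|z'|/\sqrt\rho+\sqrt\rho\,|\theta^*|. \tag{21}$$
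For fixed $\rho$, all moments of $\mathcal E$, $a$ and $\tilde\theta$ are therefore bounded. The same then holds for
$$x-\hat x=\varepsilon-Xa-O(1)\,\tilde\theta. \tag{22}$$
For $t\le1$, the matrices $\Psi,\Upsilon,\dot\Upsilon$ are themselves $O(1)$. The bound then follows from (16), integration by parts and $V\ge\rho I$. $\square$

**Remark 3.** Suppose that no imaginary eigenvalue of $A_u$ is uncontrollable from $E$. Then almost every $A$ has no imaginary eigenvalue, and the two items cover almost every $\Delta$. An observer that treats $\Delta x$ as an arbitrary unknown input needs much more. It requires full rank in (3) on the whole closed right half-plane, together with a condition at infinity [8].

### 3.3 Relations between $\Sigma_i(t)$ and $P+\Pi$

Let $P_u$ and $\Pi_u$ be the indices of the nominal model. Define the minimax error
$$\mathcal J(\delta)=\inf_{\text{filters}}\ \sup_{\text{deviation}\,\le\,\delta}\ \limsup_{t\to\infty}\operatorname{Tr}\Sigma(t).$$
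Let $\mathcal J_d(\delta)$ be the same quantity for the worst node, with the infimum restricted to the filters (7)–(8).

**Theorem 3.** Suppose that no eigenvalue of $A_u$ in the closed right half-plane is a zero.

1. For every $\epsilon>0$ there are $\beta,\rho,\delta_0,\gamma_0>0$ such that, for every model with deviation at most $\delta_0$, every $\gamma\ge\gamma_0$ and every node,
$$\limsup_{t\to\infty}|\Sigma_i(t)-P_u-\Pi_u|\le\epsilon .$$
2. While $\mathcal J(0)=\operatorname{Tr}P_u$,
$$\lim_{\delta\downarrow0}\mathcal J(\delta)=\lim_{\delta\downarrow0}\mathcal J_d(\delta)=\operatorname{Tr}(P_u+\Pi_u).$$
3. Let $Q=Q_u$ and $R=R_u$. Let $\pi$ be a density carried by a compact set $\mathcal K\subset\mathcal G$ on which no eigenvalue of $A$ in the closed right half-plane is a zero. Suppose that $\Delta\sim\pi$ is identifiable, that is, almost surely a measurable function of the whole path of $y$. Then for every $\epsilon>0$ there is a distributed filter, consisting of (7) and a finite bank of layers (8), whose error at every node satisfies
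$$\limsup_{t\to\infty}\int\operatorname{Tr}\Sigma_i(t)\,\pi\,d\Delta\le\int\operatorname{Tr}(P+\Pi)\,\pi\,d\Delta+\epsilon .$$

*Proof.* Item 1: We keep the notation of the preceding proof, in a neighborhood of the nominal model. Factor $\chi=\chi_1\chi_0$, where $\chi_1$ continues the unstable eigenvalues of $A_u$ and $\chi_0$ continues its imaginary ones. Use the corresponding direct sum for $(L,\Omega)$, and partition $a,z,X,Y,G_t$ accordingly. Either block may be empty.

Fix $\beta$. Call a quantity *negligible* if all its $L^p$ norms vanish under three successive upper limits. First $t\to\infty$. Then the deviation tends to $0$ and $\gamma\to\infty$ jointly. Last, $\rho\to\infty$. We write $\approx$ for equality up to negligible terms. In these limits, $X$ tends to its nominal value and $G_t$ tends to the nominal matrix
$$G^\beta=\int_{-\infty}^0e^{\beta\sigma}(Ye^{\Omega\sigma})^TR_u^{-1}Ye^{\Omega\sigma}d\sigma .$$
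Since $\theta^*=O(|\Delta|)$, (19), (21) and (22) give
$$\tilde\theta\approx0,\qquad (a^TG^\beta a)^{1/2}\le|z|_*+\text{negligible},\qquad x-\hat x\approx\varepsilon-Xa. \tag{23}$$

*The unstable block.* Fix $\bar a=(\bar a_1,0)$. The roots $\lambda_j$ of $\chi_1$ are simple, so $Le^{\Omega\sigma}\bar a=\sum_jd_je^{\lambda_j\sigma}$. Let $l_j$ be corresponding left eigenvectors of $\Lambda$, and put
$$W_t=\sum_j\frac{d_j\,l_jT_\varphi^\dagger}{l_jx_+(t)},\qquad \theta_t=\mathrm{vec}W_t .$$
This matrix is real by conjugate symmetry, and $M_t\theta_t=\bar a$ by (17). Each $e^{-\lambda_jt}l_jx_+(t)$ converges almost surely to a nonzero limit, because $x(0)$ is nondegenerate. Hence $\theta_t\to0$ almost surely.

Multiply (20) by $\theta_t^T$ and expand $V$ using (18). Every term that still contains $\theta_t$ tends to zero in probability. Thus
$$\bar a^T(G_ta-z)+\big\langle Ye^{\Omega(\cdot-t)}\bar a,\ N_t\tilde\theta\big\rangle_t\to0\quad\text{in probability}.$$
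This expression has bounded moments of all orders, so it tends to zero in every $L^p$. Its second term is negligible. Therefore $G^\beta_{11}a_1+G^\beta_{10}a_0\approx z_1$, and (23) becomes
$$x-\hat x\approx\varepsilon-X_1(G_{11}^\beta)^{-1}z_1-\big[X_0-X_1(G_{11}^\beta)^{-1}G_{10}^\beta\big]a_0 . \tag{24}$$

*The covariance of $(\varepsilon,z)$.* By (15), this pair differs by $O(|\Delta|+\gamma^{-1/2})$ from the solution, with the same initial value, of the Hurwitz system
$$
\begin{aligned}
d\varepsilon^0&=F_u\varepsilon^0dt+d\omega-K_ud\nu,\\
dz^0&=-(\beta I+\Omega^T)z^0dt+Y^TR_u^{-1}(C_u\varepsilon^0dt+d\nu).
\end{aligned}
$$
Its stationary covariance is continuous in the model. At the nominal model, the cross-covariance equation has the forcing term $(P_uC_u^TR_u^{-1}-K_u)Y=0$. So the stationary covariance is $\mathrm{diag}(P_u,G^{2\beta})$. Since $G^{2\beta}\le G^\beta$, the limit of $\mathbb E|z|_*^2$ is at most $nr$.

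*The imaginary block.* Now let $\beta\downarrow0$. Then $G^\beta_{11}$ tends to the nominal matrix $G>0$ of (5), and $G_{10}^\beta$ stays bounded. A nonzero exponential polynomial with imaginary exponents is not square integrable on a half-line. By observability, monotonicity in $\beta$ and compactness of the unit sphere, the smallest eigenvalue of $G_{00}^\beta$ tends to infinity.

The same is true of the smallest eigenvalue $m_\beta$ of $G^\beta_{00}-G^\beta_{01}(G^\beta_{11})^{-1}G^\beta_{10}$. By (23), the limiting mean square of $a_0$ is at most $nr/m_\beta$. The last term of (24) therefore vanishes as $\beta\downarrow0$. The remaining terms have the limiting covariance
$$P_u+X_1(G_{11}^\beta)^{-1}G_{11}^{2\beta}(G_{11}^\beta)^{-1}X_1^T\ \longrightarrow\ P_u+\Pi_u .$$
Choosing first $\beta$, then $\rho$, and then $\delta_0$ and $\gamma_0$ proves Item 1.

Item 2: The value $\mathcal J(0)$ is the Kalman–Bucy error. Item 1 gives the upper bound, and $\mathcal J\le\mathcal J_d$. For $\Delta\in\mathcal G$ near $0$, restrict the supremum in (5) to the block of $\chi_1$. The restricted form is continuous in $\Delta$ and equals $\Pi_u$ at $0$. Thus $\operatorname{Tr}(P+\Pi)$ is lower semicontinuous at $0$, and Theorem 1 gives the lower bound.

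Item 3: Any point of $\mathcal K$ can serve as the nominal model. By Item 1 and the semicontinuity just proved, it has a neighborhood and a local layer for which
$$\limsup_{t\to\infty}\operatorname{Tr}\Sigma_i(t)\le\operatorname{Tr}(P+\Pi)+\epsilon/2$$
on that neighborhood, for large $\gamma$. Cover $\mathcal K$ by finitely many such neighborhoods, and let $j(\Delta)$ be the first one containing $\Delta$. Each node runs all these layers on the same $\hat\psi_i$. By Theorem 2, their errors are bounded in $L^4$, uniformly in $\mathcal K$, $t$ and large $\gamma$.

By identifiability, $j(\Delta)$ is a measurable function of the path of $\psi$. Fix $\alpha>0$ and approximate its level sets by finite unions of cylinder rectangles with null boundaries. This gives an almost surely continuous function of finitely many samples of $\psi$ that equals $j(\Delta)$ with probability at least $1-\alpha$.

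Node $i$ evaluates this function on its samples of $\hat\psi_i$ and uses the selected layer from then on. By Proposition 2, it selects wrongly with probability at most $2\alpha$ when $\gamma$ is large. By the Cauchy–Schwarz inequality, wrong selections add at most a constant times $\sqrt\alpha$ to the mean square error. The reverse Fatou lemma and a small $\alpha$ complete the proof. $\square$

**Remark 4.** Item 2 shows that the minimax error jumps by $\operatorname{Tr}\Pi_u$ as soon as the model is not known exactly. If $H=0$, (6) reads $\operatorname{Tr}(R^{-1}C\Pi C^T)=2rh$. Each uncertain channel then adds exactly twice the sum of the unstable eigenvalues to the noise-weighted output error, whatever the process noise is.

## 4 Examples

Two cases can be evaluated in closed form.

**Case 1.** Let all entries of $A$ be uncertain, and let $A$ have an unstable eigenvalue. Let the sensors in a set $\mathcal I$ be exact, and let all entries of the other $C_i$ be uncertain. Put $S=\sum_{i\in\mathcal I}C_i^TR_i^{-1}C_i$.

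The function $p=Xe^{\Omega\sigma}a$ ranges over all $\mathbb R^n$-valued solutions of $\chi(d/d\sigma)p=0$. The rows of $Ye^{\Omega\sigma}a$ that belong to uncertain sensors can be set to zero independently of $p$. Hence
$$q^T\Pi q=\sup_p\Big\{2q^Tp(0)-\int_{-\infty}^0p^TSp\,d\sigma\Big\}.$$
If $S>0$, the substitution $S^{1/2}p$ decouples the coordinates. The trace computation of Proposition 1, applied to one coordinate, gives
$$P+\Pi=P+2h\,S^{-1}.$$
Uncertain sensors can thus lower $P$, but not $\Pi$. If $S$ is singular, every filter diverges at almost every unstable model. In particular, when no sensor is exact, the divergence noted in [14] is unavoidable.

**Case 2.** Take one axis of the vehicle in [14], with the state ordered as velocity and position. The sensors $C_i=[0,\ c_i]$, $c_i\neq0$, and the kinematic equation are exact, while the acceleration law is uncertain:
$$A=\begin{bmatrix}\Delta_1&\Delta_2\\1&0\end{bmatrix},\qquad E=\begin{bmatrix}1\\0\end{bmatrix},\qquad H=0 .$$
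A kernel vector in (3) has zero position, hence zero velocity and zero input. So there are no zeros. By Theorem 2, position and velocity can be estimated with bounded error over any compact set of $\Delta$, stable or not.

If $A$ has exactly one unstable eigenvalue $\lambda$, the second row of (4) gives
$$\Pi=2\lambda\bar R\,vv^T,\qquad v=\begin{bmatrix}\lambda+P_{22}/\bar R\\1\end{bmatrix},\qquad \bar R=\Big(\sum_ic_i^2/R_i\Big)^{-1}.$$

## 5 Conclusions

For constant modeling errors of the form (2), instability alone does not force divergence. Apart from null sets and imaginary zeros, it does so exactly when an unstable eigenvalue is a zero of the error channels. When the nominal model has no such eigenvalue in the closed right half-plane, arbitrarily small errors raise the best achievable covariance from $P_u$ to $P_u+\Pi_u$. A network with a finite consensus gain comes arbitrarily close to this value.

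The filter uses noiseless links and messages of dimension $2m$, and its tuning constants are shown to exist but are not computed. Eigenvalues that coincide with imaginary zeros are not covered. Neither is the optimal value for large errors that are not identifiable.

## Appendix: Supporting Lemmas

**Lemma 1.** Let $(A,C)$ be observable and $(A,Q^{1/2})$ controllable. The Riccati solution $P(s)$ converges exponentially to $P$, and $A-K(s)C$ generates a uniformly exponentially stable evolution [9]. If $(A,C)$ is perturbed by a sufficiently small amount $\delta$, with the same initial covariance, then $\sup_s|P'(s)-P(s)|\le c\delta$. The perturbed evolution is exponentially stable with constants independent of $\delta$.

*Proof.* Only the perturbation statement needs proof. The difference $D=P'-P$ starts at zero. While $|D|\le1$, it satisfies
$$\dot D=(A-K(s)C)D+D(A-K(s)C)^T+\mathcal R,\qquad |\mathcal R|\le c(\delta+|D|^2).$$
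Variation of constants and a continuity argument give $|D|\le c'\delta$. Uniform exponential stability persists under uniformly small perturbations. $\square$

**Lemma 2** ([12, Ch. 7]). For two models (1) with the same $R$, the laws of $y$ on $[0,t]$ are equivalent. If $\hat x$ and $\hat x'$ are their Kalman–Bucy estimates and $g=C'\hat x'-C\hat x$, the log-likelihood ratio is
$$\int_0^tg^TR^{-1}(dy-C\hat x\,ds)-\frac12\int_0^tg^TR^{-1}g\,ds .$$

**Lemma 3.** In the setting of Section 3.2, let $J$ be a fixed Hurwitz matrix with no eigenvalue in common with $\Lambda$. Suppose that $\xi(0)=0$ and
$$d\xi=(J\xi+Bx_++O(1))dt+B_0\,d\nu,$$
where the constant matrices $B$ and $B_0$ are bounded. Then $\xi=Tx_++O(1)$, where $T\Lambda-JT=B$.

*Proof.* The difference $e=\xi-Tx_+$ starts at $O(1)$ and satisfies the stable equation $de=(Je+O(1))dt+B_0\,d\nu-TZ\,d\omega$. $\square$
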